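# A Second-Order Nonmonotone Conic Trust Region Method with $O(\varepsilon^{-4/3})$ Complexity for Functions with Lipschitz Third Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify Cui's nonmonotone conic trust region method by safeguarding the radius and trying additional points before the radius is reduced. Suppose that the objective is bounded below and has a Lipschitz third derivative, that exact Hessians are used and are bounded at the iterates, and that the subproblems are solved to a fixed fraction of the optimal decrease. Then the method finds a point with gradient norm at most $\varepsilon$ in $O(\varepsilon^{-4/3})$ evaluations of the function, gradient, and Hessian. It needs no third derivatives, convexity, or smoothness constants. The bound does not depend on the dimension, and its order is optimal among such bounds. For a continuously differentiable objective with a bounded level set, bounded model matrices and Cauchy decrease suffice for the whole gradient sequence to tend to zero. With exact Hessians and exact subproblem solutions, convergence to a nondegenerate minimizer is superlinear.

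## 1. Introduction

We study the unconstrained problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable. We write $g(x)$ for the gradient and $H(x)$ for the Hessian when it exists, and put $f_k=f(x_k)$, $g_k=g(x_k)$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the norms induced by it.

Trust region methods [1, 2] compute a step by minimizing a model of $f$ in a ball. With the conic model of Davidon [3], used in this setting by Di and Sun [4], the subproblem is

$$\min\ \varphi_k(s)=\frac{g_k^Ts}{1-\alpha_k^Ts}+\frac12\frac{s^TB_ks}{(1-\alpha_k^Ts)^2},\qquad \text{s.t. } 1-\alpha_k^Ts>0,\quad \|s\|\le\Delta. \tag{2}$$

Here $B_k$ is symmetric and $\alpha_k$ is the horizontal vector. The choice $\alpha_k=0$ gives the quadratic model.

Grippo et al. [5] allowed the function values to increase at some iterations, and Yu and Pu [6] based such a rule on a weighted mean of recent values. Zhang et al. [7] computed the radius from the current gradient. Cui [8] combined these techniques with (2). The main result there [8, Theorem 11] is

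$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3}$$

It assumes that $f$ is twice continuously differentiable on a bounded level set, that $\{B_k\}$ and $\{\alpha_k\}$ are bounded, and that $\|\alpha_k\|\Delta_k\le\sigma<1$. No bound is given on the work needed to reach $\|g_k\|\le\varepsilon$.

For quadratic models, the standard bound is $O(\varepsilon^{-2})$ evaluations [9]; see [10, 11] for recent work on unbounded matrices and general radius rules. If the Hessian is Lipschitz, cubic regularization [12] and modified trust region methods [13, 14] need $O(\varepsilon^{-3/2})$ evaluations. If the third derivative is Lipschitz, Birgin et al. [15] obtain $O(\varepsilon^{-4/3})$ by evaluating the third-derivative tensor at each iterate; see [16] for Hölder derivatives. Carmon et al. [17] proved that the last two orders are optimal.

For convex problems, Nesterov [18] and Doikov et al. [19] showed that second-order methods can exploit third-order smoothness without the tensor. They bound the third derivative in terms of the Hessian, using convexity. For nonconvex problems, the closest result known to us is that of Doikov and Grapiglia [20]. They approximate the tensor by differences and need $O(n^{1/3}\varepsilon^{-4/3})$ second-order evaluations. The best dimension-independent bound known to us for second-order evaluations is $O(\varepsilon^{-3/2})$.

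We keep the subproblem and the nonmonotone rule of [8], but change the radius update and the treatment of trial steps. For the modified method we prove three results.

First, $\lim\|g_k\|=0$ holds if $f$ is continuously differentiable with a bounded level set, $\{B_k\}$ is bounded, and the steps give Cauchy decrease (Theorem 8). Boundedness of $\{\alpha_k\}$ is not needed.

Second, our main result replaces (3) by an evaluation bound (Theorem 13 and Corollary 14). Let $f$ be bounded below with a Lipschitz third derivative. Suppose that exact Hessians are used and are bounded at the iterates, and that the steps give a fixed fraction of the optimal model decrease. Then $O(\varepsilon^{-4/3})$ evaluations of $f$, $g$, and $H$ suffice, with no factor depending on $n$ and no logarithmic factor. The same algorithm adapts to Hölder second or third derivatives and tolerates Hessian errors.

Third, with exact Hessians and exact subproblem solutions, convergence to a nondegenerate minimizer is superlinear (Theorem 16). The condition on the steps assumed in [8, Theorem 12] is not needed as a hypothesis.

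The complexity proof uses combinations of function values that cancel or isolate the cubic Taylor term. Two ideas come from Carmon et al. [21]: opposite steps remove the cubic term along a direction of negative curvature, and the failure of an iteration designed for convex functions can be turned into descent. Descent along a large cubic term was used by Anandkumar and Ge [22], who evaluate the tensor.

Section 2 states the algorithm. Sections 3, 4, and 5 treat global convergence, complexity, and local convergence. Section 6 concludes.

## 2. Algorithm Description

Let $\lambda\in(0,1]$, let $m\ge1$ be an integer, and put $m(k)=\min\{k+1,m\}$. As in [6, 8], the reference value is

$$M_k=\max\Big\{f_k,\ \sum_{r=0}^{m(k)-1}\lambda_{kr}f_{k-r}\Big\},\qquad \lambda_{kr}\ge\lambda,\quad \sum_{r=0}^{m(k)-1}\lambda_{kr}=1. \tag{4}$$

Each candidate point $z$ comes with a predicted reduction $P\ge0$. The pair $(z,P)$ is *acceptable* if

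$$M_k-f(z)\ge\eta_0P. \tag{5}$$

For a feasible point $s$ of (2), define

$$w=\frac{s}{1-\alpha_k^Ts},\qquad Q_k(w)=g_k^Tw+\tfrac12w^TB_kw,\qquad \mathrm{Pred}=-\varphi_k(s)=-Q_k(w). \tag{6}$$

We keep $\|\alpha_k\|\Delta\le\sigma<1$, which can be arranged by scaling $\alpha_k$. Then $\|w\|\le\Delta/(1-\sigma)$. Conversely, every $w$ with $\|w\|\le\Delta/2$ comes from the feasible point $s=w/(1+\alpha_k^Tw)$.

Let $B(y)$ denote the symmetric matrix supplied at a point $y$, either $H(y)$ or an approximation, with $B_k=B(x_k)$. We use the constants

$$\kappa=2^{-15},\qquad R=\frac{3}{1-\sigma},\qquad \theta=\frac{\beta\kappa}{2R^2}. \tag{7}$$

**Algorithm 1** (safeguarded nonmonotone conic trust region method).

*Step 0.* Choose $x_0$, $\varepsilon\ge0$, $0<\Delta_{\rm in}\le\Delta_{\max}$, $\eta_0,\sigma\in(0,1)$, $\beta\in(0,1]$, $0<c_0<1<c_1$, $\lambda$, and $m$. Set $\Delta=\Delta_{\rm in}$, $\bar\Delta=\Delta_{\max}$, and $k=0$.

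*Step 1.* Stop if $\|g_k\|\le\varepsilon$. Otherwise put $\gamma_k=\min_{i\le k}\|g_i\|$, compute $B_k$ and $M_k$, and choose $\alpha_k$ with $\|\alpha_k\|\Delta\le\sigma$.

*Step 2.* Compute an approximate solution $s$ of (2), together with $w$ and $\mathrm{Pred}$. Call this trial *large* if $\mathrm{Pred}\ge\beta\kappa\gamma_k\Delta$, and *small* otherwise.

*Step 3.* Put $(z,P)=(x_k+s,\mathrm{Pred})$. If this pair is acceptable, and either the trial is large or $\|g(z)\|\le\gamma_k/2$, go to Step 6. Otherwise go to Step 4 for a large trial and to Step 5 for a small one.

*Step 4.* Let $z$ be a point of least function value among $x_k+w/2$ and $x_k-w$, and put $P=\mathrm{Pred}/4$. If $(z,P)$ is acceptable, go to Step 6. Otherwise set $\Delta:=c_0\Delta$ and go to Step 2.

*Step 5.* Run Procedure 2. If it returns an acceptable pair $(z,P)$, go to Step 6. Otherwise set $\Delta:=c_0\Delta$, then $\bar\Delta:=\Delta$, and go to Step 2.

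*Step 6.* Set $x_{k+1}=z$, $P_k=P$, and $\Delta_k=\Delta$. Choose the next radius

$$\Delta\in\big[\Delta_k,\ \min\{c_1\Delta_k,\bar\Delta\}\big], \tag{8}$$

increase $k$ by one, and go to Step 1.

A trial is *accepted* if it leads to Step 6, and *rejected* otherwise. The inequalities $\Delta\le\bar\Delta\le\Delta_{\max}$ hold throughout, so the interval (8) is nonempty.

In a small trial, the model promises little decrease although the gradient may still be large. The following procedure applies a Newton-type iteration to $f(y)+\frac\rho2\|y-x_k\|^2$. It looks for either a smaller gradient or a rapid change of the Hessian.

**Procedure 2** (refinement). Write

$$x=x_k,\quad \gamma=\gamma_k,\quad \rho=\frac\gamma\Delta,\quad \delta=\gamma\Delta,\quad A=B_k+\rho I,\quad t_j=4^{-j-3}. \tag{9}$$

*Step R0.* Report failure unless $A\succeq\frac\rho2I$. For vectors $v$ and symmetric matrices $D$, define

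$$\|v\|_A=\|A^{1/2}v\|,\qquad \|v\|_*=\|A^{-1/2}v\|,\qquad |D|_A=\|A^{-1/2}DA^{-1/2}\|.$$

Set $y_0=x$, $A_0=A$, and $j=0$.

*Step R1.* If $\|g(y_j)\|\le\gamma/2$, return $(y_j,0)$. Otherwise put $G_j=g(y_j)+\rho(y_j-x)$, and report failure if $\|G_j\|_*>t_j\sqrt\delta/2$.

*Step R2.* Compute

$$d_j=-A_j^{-1}G_j,\qquad u_j=d_j/t_j,\qquad D_j=B(x+u_j)-B_k.$$

*Step R3.* If $|D_j|_A\le2^{j+3}$, go to Step R4. Otherwise choose $v$ and $\xi\in\{-1,1\}$ such that

$$\|v\|_A^2=\delta,\qquad \xi\,v^TD_jv=-|D_j|_A\,\delta,$$

and put $u=\xi u_j$. Return $(z,2^j\delta)$, where $z$ has the least function value among $x+u+v$, $x+u-v$, and $x-u$.

*Step R4.* Set $y_{j+1}=y_j+d_j$ and $A_{j+1}=A_j+t_jD_j$. Increase $j$ by one and go to Step R1.

**Remark 3.** The vector $v$ in Step R3 is an extreme generalized eigenvector of the pair $(D_j,A)$. A return from this step at index $j$ predicts a reduction proportional to $2^j$. This pays for the preceding passes and keeps a logarithmic factor out of the complexity bound.

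**Remark 4.** Any choice in (8) is allowed. In particular, an adaptive radius such as that of [8] can be used after projection onto this interval. The results also cover $\alpha_k=0$ and $m=1$; the gain in complexity comes from Steps 4 and 5.

## 3. Convergence Analysis

Let $L(x_0)=\{x: f(x)\le f_0\}$. This section uses no second derivatives of $f$.

**Assumption 5.** (i) The function $f$ is continuously differentiable and $L(x_0)$ is bounded. (ii) There is $\Gamma>0$ with $\|B_k\|\le\Gamma$ for all $k$. (iii) Every trial satisfies the Cauchy condition

$$\mathrm{Pred}\ge\frac\beta4\|g_k\|\min\Big\{\Delta,\frac{\|g_k\|}{\Gamma}\Big\}. \tag{10}$$

The first lemma is the decrease property of [6] and [8, Lemma 9]. We prove it in the form needed here.

**Lemma 6.** *For every iterate,*

$$f_k\le f_0-\lambda\eta_0\sum_{i<k}P_i. \tag{11}$$

*In particular, $x_k\in L(x_0)$.*

*Proof.* Denote the right side of (11) by $C_k$, and put $C_{-1}=f_0$, $P_{-1}=0$. We show by induction that $M_k\le C_k$. This is clear for $k=0$.

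If it holds at all indices below $k$, then (5) gives

$$f_i\le C_{i-1}-\eta_0P_{i-1}\le C_i,\qquad 0\le i\le k.$$

Let $a=k-m(k)+1$. Since $\{C_i\}$ is nonincreasing,

$$\sum_{r=0}^{m(k)-1}\lambda_{kr}f_{k-r}\le C_{a-1}-\lambda\eta_0\sum_{i=a}^{k}P_{i-1}=C_k.$$

Together with $f_k\le C_k$, this gives $M_k\le C_k$. □

**Lemma 7.** *Suppose that $\|B_k\|\le\Gamma$ and that Procedure 2 passes Step R0. Whenever the following quantities are defined,*

$$|A_j-A|_A\le\tfrac14,\qquad \|d_j\|_A\le\tfrac43\|G_j\|_*,\qquad \|u_j\|_A^2\le\delta,\qquad \|y_j-x\|\le\frac{\Delta}{32}. \tag{12}$$

*The procedure ends at an index*

$$j\le1+\log_{16}(1+\Gamma\Delta/\gamma). \tag{13}$$

*Proof.* Each executed update satisfies $t_i|D_i|_A\le2^{-i-3}$, and these numbers sum to at most $1/4$. This proves the first inequality in (12). Hence $A_j\succeq\frac34A$, which gives the second. The third follows from the second and the test in Step R1.

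Since $A\succeq\frac\rho2I$ and $\delta=\rho\Delta^2$,

$$\|h\|_A^2\le\delta\quad\Longrightarrow\quad\|h\|^2\le2\Delta^2. \tag{14}$$

Therefore $\|y_j-x\|\le\sqrt2\,\Delta\sum_it_i\le\sqrt2\,\Delta/48\le\Delta/32$.

Suppose that the procedure does not end in Step R1 at index $j$. Then $\|G_j\|\ge\|g(y_j)\|-\gamma/32>\gamma/4$. On the other hand, $\delta\rho=\gamma^2$ gives

$$\|G_j\|\le\|A\|^{1/2}\|G_j\|_*\le\frac{t_j\gamma}{2}\Big(1+\frac{\Gamma\Delta}{\gamma}\Big)^{1/2}.$$

Thus $16^j<1+\Gamma\Delta/\gamma$, and (13) follows. □

By (12) and (14), every point used in a trial lies within distance $R\Delta$ of $x_k$. We also record that each completed iteration satisfies

$$P_k\ge\tfrac14\beta\kappa\gamma_k\Delta_k\qquad\text{or}\qquad\gamma_{k+1}\le\gamma_k/2. \tag{15}$$

The first alternative holds for large trials and for returns from Step R3. The second holds in the remaining cases.

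**Theorem 8.** *Suppose that Assumption 5 holds and $\varepsilon=0$. Then every iteration of Algorithm 1 is finite. Either the algorithm stops at a stationary point, or*

$$\lim_{k\to\infty}\|g_k\|=0. \tag{16}$$

*Proof.* Let $\omega_1$ be the modulus of continuity of $g$ on the compact set of points within distance $R\Delta_{\max}$ of $L(x_0)$. Fix $\tau>0$, and consider a trial with $\gamma_k\ge\tau$ and $\Delta\le\tau/\Gamma$. By (10), $\mathrm{Pred}\ge\beta\gamma_k\Delta/4$, so the trial is large. Moreover,

$$f_k-f(x_k+w/2)\ge\frac{\mathrm{Pred}}2-\Delta\Big(\frac{\Gamma R^2\Delta}{4}+\frac{R\,\omega_1(R\Delta)}{2}\Big).$$

The right side is at least $\mathrm{Pred}/4$ when $\Delta$ is below a positive threshold independent of $k$. Since $M_k\ge f_k$, such a trial is accepted. Together with Lemma 7, this shows that each iteration is finite.

Assume that the algorithm does not stop. If $\gamma_k\ge\tau$ for all $k$, the preceding argument and (8) bound $\Delta_k$ away from zero. The second alternative in (15) can then occur only finitely often. Hence $\sum P_k=\infty$, contrary to Lemma 6. Thus $\gamma_k\to0$, and (3) holds because no $g_k$ vanishes.

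The passage to (16) is the classical one; see [2, Section 6.4]. Fix $\tau>0$ again. If $\|g_k\|\ge\tau$, the accepted trial satisfies

$$\mathrm{Pred}\ge c'\Delta_k,\qquad c'=\frac{\beta\tau}4\min\Big\{1,\frac{\tau}{\Gamma\Delta_{\max}}\Big\}.$$

Once $\beta\kappa\gamma_k\le c'$, this trial is large, and so $P_k\ge c'\|x_{k+1}-x_k\|/(4R)$. By Lemma 6,

$$\sum_{k:\,\|g_k\|\ge\tau}\|x_{k+1}-x_k\|<\infty. \tag{17}$$

Suppose that $\|g_k\|\ge2\tau$ infinitely often. For each such $k$, let $l(k)$ be the first later index with $\|g_{l(k)}\|<\tau$. Then $\|x_{l(k)}-x_k\|\to0$ by (17), whereas $\|g_{l(k)}-g_k\|>\tau$. This contradicts the uniform continuity of $g$ on $L(x_0)$. □

## 4. Complexity Analysis

We count evaluations of $f$, $g$, and $B$. For a symmetric trilinear form $T$, let $T[h]$ denote the matrix of the bilinear form $T[h,\cdot,\cdot]$. The following assumption replaces Assumption 5.

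**Assumption 9.** (i) The function $f$ is twice continuously differentiable and bounded below by $f_{\rm low}$. There is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that, for each $x\in L(x_0)$, some symmetric trilinear form $T_x$ satisfies

$$\|H(x+h)-H(x)-T_x[h]\|\le\omega(\|h\|),\qquad \|h\|\le R\Delta_{\max}. \tag{18}$$

(ii) There are $\Gamma>0$ and $e\ge0$ such that $\|B_k\|\le\Gamma$ for all $k$, and $\|B(y)-H(y)\|\le e$ for every supplied matrix.

(iii) Every trial satisfies

$$\mathrm{Pred}\ge\beta\max_{\|h\|\le\Delta/2}\{-Q_k(h)\}. \tag{19}$$

By the observation after (6), condition (19) holds whenever $s$ attains the fraction $\beta$ of the optimal decrease in (2). It implies (10). The forms $T_x$ appear only in the analysis, and no bound on them is assumed.

In the next three lemmas we fix a trial, use the notation (9), and write

$$T=T_x,\qquad E=\omega(R\Delta)+2e.$$

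Assumption 9 gives, for $\|h\|\le R\Delta$,

$$\|H(x+h)-B_k-T[h]\|\le E,\qquad \|D_j-T[u_j]\|\le E. \tag{20}$$

Integrating the first inequality twice along a segment, we obtain

$$\Big|f(x+h)-f(x)-Q_k(h)-\tfrac16T[h,h,h]\Big|\le\tfrac12E\|h\|^2. \tag{21}$$

**Lemma 10.** *Suppose that Assumption 9 holds. If $\|w\|\le R\Delta$, then*

$$8f(x+w/2)+f(x-w)-9f(x)\le3Q_k(w)+\tfrac32E\|w\|^2. \tag{22}$$

*If $\|u\|^2,\|v\|^2\le2\Delta^2$, then*

$$f(x+u+v)+f(x+u-v)+2f(x-u)-4f(x)\le2u^TB_ku+v^TB_kv+T[u,v,v]+6E\Delta^2. \tag{23}$$

*Proof.* Apply (21) to each term. In (22) the cubic terms cancel, and $8Q_k(w/2)+Q_k(-w)=3Q_k(w)$. The errors add up to at most $\frac32E\|w\|^2$.

For (23), put $c(h)=\frac16T[h,h,h]$. Then

$$Q_k(u+v)+Q_k(u-v)+2Q_k(-u)=2u^TB_ku+v^TB_kv,$$

$$c(u+v)+c(u-v)+2c(-u)=T[u,v,v].$$

The errors add up to at most $E(2\|u\|^2+\|v\|^2)\le6E\Delta^2$. □

**Lemma 11.** *Suppose that Assumption 9 holds and the trial is small. Then $A\succeq\frac\rho2I$ and $\|g_k\|_*\le t_0\sqrt\delta/2$.*

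*Proof.* By (19),

$$Q_k(h)>-\kappa\delta,\qquad \|h\|\le\Delta/2. \tag{24}$$

Take for $h$ an eigenvector of length $\Delta/2$ for the least eigenvalue of $B_k$, with $g_k^Th\le0$. Then (24) shows that this eigenvalue exceeds $-8\kappa\rho$. Hence $A\succeq\frac\rho2I$.

The convex function $Q_k(h)+\frac\rho2\|h\|^2$ has its minimum at $h^*=-A^{-1}g_k$ and is nonpositive on the segment from $0$ to $h^*$. If $\|h^*\|>\Delta/2$, the point $h$ of that segment with norm $\Delta/2$ would satisfy $Q_k(h)\le-\delta/8$, contrary to (24). So $\|h^*\|\le\Delta/2$, and

$$-\tfrac12\|g_k\|_*^2=Q_k(h^*)+\tfrac\rho2\|h^*\|^2>-\kappa\delta.$$

Finally, $\sqrt{2\kappa}=2^{-7}=t_0/2$. □

The next lemma is the key estimate. Its condition on the radius does not involve the size of $T$.

**Lemma 12.** *Suppose that Assumption 9 holds. A trial is accepted whenever*

$$\Delta\big(\omega(R\Delta)+2e\big)\le\theta\gamma_k. \tag{25}$$

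*Proof.* Condition (25) says that $E\le\theta\rho$; in particular, $E\le\rho/32$. We may assume that the trial is not accepted in Step 3. Since $M_k\ge f(x)$ and $\eta_0<1$, it suffices to show that Step 4 or Step 5 produces a pair with $f(z)\le f(x)-P$.

*Case 1: the trial is large.* We have $E\|w\|^2\le\theta R^2\delta=\beta\kappa\delta/2\le\mathrm{Pred}/2$. By (22), the point chosen in Step 4 satisfies

$$f(z)-f(x)\le-\frac{\mathrm{Pred}}3+\frac{E\|w\|^2}{6}\le-\frac{\mathrm{Pred}}4.$$

*Case 2: the trial is small.* By Lemma 11, no failure is reported in Step R0 or in Step R1 at index $0$. Put

$$F(y)=f(y)+\tfrac\rho2\|y-x\|^2,$$

so that $G_j=\nabla F(y_j)$. We claim that whenever Step R4 is executed at index $j$,

$$\|\nabla F(y_{j+1})\|_*\le\tfrac14\|G_j\|_*,\qquad F(y_{j+1})\le F(y_j). \tag{26}$$

For $0\le t\le1$, let $W(t)=\nabla^2F(y_j+td_j)-A_j$. By construction,

$$y_j+td_j-x=\sum_{i<j}t_iu_i+t\,t_ju_j,\qquad A_j=B_k+\rho I+\sum_{i<j}t_iD_i.$$

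Using (20) and the linearity of $T[\cdot]$, we get

$$\|W(t)-t\,t_jD_j\|\le E\Big(1+\sum_{i\le j}t_i\Big)\le2E.$$

Now $|D|_A\le2\|D\|/\rho$ for every symmetric $D$, and $t_j|D_j|_A\le1/8$ because Step R4 is executed. Hence

$$|W(t)|_A\le\frac t8+\frac{4E}\rho\le\frac{t+1}8. \tag{27}$$

Since $G_j=-A_jd_j$, we have $\nabla F(y_{j+1})=\int_0^1W(t)d_j\,dt$. Therefore, by (12) and (27),

$$\|\nabla F(y_{j+1})\|_*\le\tfrac3{16}\|d_j\|_A\le\tfrac14\|G_j\|_*.$$

Likewise,

$$F(y_{j+1})-F(y_j)=-\tfrac12d_j^TA_jd_j+\int_0^1(1-t)\,d_j^TW(t)d_j\,dt\le\Big(-\frac38+\frac18\Big)\|d_j\|_A^2\le0.$$

This proves (26).

As $t_{j+1}=t_j/4$, it follows from (26) that failure is never reported. By Lemma 7, the procedure returns a pair. If it returns $(y_j,0)$ from Step R1, then $f(y_j)\le F(y_j)\le F(x)=f(x)$, as required.

Suppose instead that it returns from Step R3 at index $j$. By (12), we have $u^TB_ku\le\delta$ and $v^TB_kv\le\delta$. By (14) and (20),

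$$T[u,v,v]\le\xi\,v^TD_jv+E\|v\|^2\le-2^{j+3}\delta+2E\Delta^2.$$

Inequality (23) and $8E\Delta^2\le\delta$ now give

$$4\big(f(z)-f(x)\big)\le3\delta-2^{j+3}\delta+8E\Delta^2\le-4\cdot2^j\delta.$$

Thus $f(z)\le f(x)-2^j\delta$, which completes the proof. □

We can now prove the main theorem.

**Theorem 13.** *Suppose that Assumption 9 holds and $0<\varepsilon<\|g_0\|$. Let $\Delta^*>0$ satisfy*

$$\Delta^*\big(\omega(R\Delta^*)+2e\big)\le\theta\varepsilon, \tag{28}$$

*and put $\Delta_\varepsilon=\min\{\Delta_{\rm in},c_0\Delta^*\}$. Then Algorithm 1 reaches an iterate with $\|g_k\|\le\varepsilon$ after at most*

$$C\left[\frac{f_0-f_{\rm low}}{\varepsilon\Delta_\varepsilon}+\Big(1+\log\frac{\|g_0\|\Delta_{\max}}{\varepsilon\Delta_\varepsilon}\Big)\Big(1+\log\Big(1+\frac{\Gamma\Delta_{\max}}{\varepsilon}\Big)\Big)\right] \tag{29}$$

*evaluations of $f$, $g$, and $B$. The constant $C$ depends only on $\beta,\sigma,\eta_0,\lambda,c_0,c_1$.*

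*Proof.* Write the bracket in (29) as $N_1+N_2N_3$, in the order displayed. In this proof, the constants in $O(\cdot)$ depend only on the six listed parameters.

Let $K\ge1$ be any integer such that $\|g_k\|>\varepsilon$ for all $k<K$. In these iterations $\gamma_k>\varepsilon$. By Lemma 12, only radii larger than $\Delta^*$ can be rejected. Hence each iteration is finite, and (8) gives

$$\bar\Delta\ge\Delta\ge\Delta_\varepsilon \tag{30}$$

throughout.

For each trial, let $j$ be the index at which Procedure 2 ends, with $j=0$ if Step R1 is never reached. The trial uses at most $2j+8$ evaluations. This counts two in Step 3, at most $2j+1$ gradients and matrices in the procedure, at most three further function values, and the gradient and matrix at the next iterate. By (13), $2j+8=O(N_3)$. We divide the trials into four groups.

(a) *Accepted large trials, and trials accepted after a return from Step R3.* By (30), each satisfies

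$$P_k\ge2^j\beta\kappa\varepsilon\Delta_\varepsilon/4.$$

Since $2j+8\le8\cdot2^j$, Lemma 6 bounds their total cost by

$$\frac{32}{\beta\kappa\varepsilon\Delta_\varepsilon}\sum_{k<K}P_k\le\frac{32N_1}{\beta\kappa\lambda\eta_0}.$$

(b) *The other accepted trials.* Each at least halves $\gamma_k$. There are at most $1+\log_2(\|g_0\|/\varepsilon)$ of them, so they cost $O(N_2N_3)$. Groups (a) and (b) together show that $K=O(N_1+N_2)$.

(c) *Rejected small trials.* Each multiplies $\bar\Delta$ by a factor of at most $c_0$, and $\bar\Delta$ never increases. By (30), their number is at most $\log(\Delta_{\max}/\Delta_\varepsilon)/\log(1/c_0)$. They cost $O(N_2N_3)$.

(d) *Rejected large trials.* If there are $N$ of them, then (8) and (30) imply $\Delta_\varepsilon\le c_0^Nc_1^K\Delta_{\rm in}$. Hence $N=O(K+N_2)=O(N_1+N_2)$, and each costs at most eight evaluations.

Thus $K$ is bounded, and the algorithm stops. Adding the four costs and the three evaluations at $x_0$ gives (29). □

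**Corollary 14.** *Let $f$ be bounded below, and let parts (ii) and (iii) of Assumption 9 hold. Suppose that either*

*(a) $1<p\le2$ and $H$ is Hölder continuous with exponent $p-1$ and constant $L>0$; or*

*(b) $2<p\le3$ and the third derivative of $f$ is Hölder continuous with exponent $p-2$ and constant $L>0$.*

*Then, as $\varepsilon\to0$, the number of evaluations is at most*

$$C'(f_0-f_{\rm low})\left(\frac{L^{1/p}}{\varepsilon^{(p+1)/p}}+\frac{e}{\varepsilon^2}+\frac1{\Delta_{\rm in}\varepsilon}\right)+O\Big(\log^2\frac1\varepsilon\Big), \tag{31}$$

*where $C'$ depends only on $\beta,\sigma,\eta_0,\lambda,c_0,c_1$, and the last term has no explicit dependence on $n$. In particular, for a Lipschitz third derivative and exact Hessians, the bound is*

$$O\big((f_0-f_{\rm low})L^{1/3}\varepsilon^{-4/3}\big). \tag{32}$$

*The order $\varepsilon^{-4/3}$ is preserved if $e=O(\varepsilon^{2/3})$.*

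*Proof.* Inequality (18) holds with $\omega(r)=Lr^{p-1}$, taking $T_x=0$ in case (a) and $T_x=\nabla^3f(x)$ in case (b). Condition (28) is satisfied by

$$\Delta^*=\min\left\{\Big(\frac{\theta\varepsilon}{2LR^{p-1}}\Big)^{1/p},\ \frac{\theta\varepsilon}{4e}\right\},$$

where the second entry is omitted if $e=0$. Substitution in (29) gives (31), and $p=3$, $e=0$ gives (32). □

**Remark 15.** Carmon et al. [17, Theorem 1] prove the following lower bound. For each integer $p\ge1$ there is $a_p>0$ such that, for all $F_0,L,\varepsilon>0$, every deterministic method needs at least $a_pF_0L^{1/p}\varepsilon^{-(p+1)/p}$ evaluations on some function with $f_0-\inf f\le F_0$ and an $L$-Lipschitz $p$th derivative. The dimension may be large, and the method may use derivatives of all orders.

For $p=3$, fixed $L$, and $\varepsilon\le1$, the Hessians of their examples are bounded independently of the dimension. Hence (32) is optimal up to a constant among dimension-independent bounds. In this sense, evaluating third derivatives gives no worst-case advantage on this class.

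## 5. Superlinear Convergence

We finally show that Steps 4 and 5 are not used near a nondegenerate minimizer.

**Theorem 16.** *Let $f$ be twice continuously differentiable with $L(x_0)$ bounded. Suppose that $B(y)=H(y)$, that (2) is solved exactly, and that Algorithm 1 with $\varepsilon=0$ generates an infinite sequence converging to a point $x^*$ with $H(x^*)$ positive definite. Then, for all large $k$, the first trial is accepted in Step 3, and*

$$\|x_{k+1}-x^*\|=o(\|x_k-x^*\|). \tag{33}$$

*If $H$ is Lipschitz near $x^*$, the convergence is Q-quadratic.*

*Proof.* Assumption 5 holds. So does Assumption 9, with $e=0$, $T_x=0$, and a modulus $\omega$ tending to zero at zero. By Theorem 8, $\gamma_k\to0$ and $g(x^*)=0$.

Let $\Delta_k'$ be the first radius tried in iteration $k$, and fix $N>0$. For large $k$ we have $N\omega(RN\gamma_k)\le\theta$. By Lemma 12, no radius of size at most $N\gamma_k$ has been rejected up to iteration $k$. Hence $\Delta_k'\ge\min\{\Delta_{\rm in},c_0N\gamma_k\}$. As $N$ is arbitrary,

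$$\gamma_k/\Delta_k'\to0. \tag{34}$$

There are infinitely many indices with $\|g_k\|=\gamma_k$. At such indices, for large $k$, the vector $w=-H(x_k)^{-1}g_k$ is the unique minimizer of $Q_k$ and satisfies $\|w\|=O(\gamma_k)=o(\Delta_k')$. The first trial step is therefore $s=w/(1+\alpha_k^Tw)$. Since $\|\alpha_k\|\le\sigma/\Delta_k'$,

$$\|s-w\|=O(\gamma_k^2/\Delta_k').$$

Taylor's theorem and (34) give

$$f_k-f(x_k+s)=\mathrm{Pred}+o(\gamma_k^2),\qquad \|g(x_k+s)\|=O(\gamma_k^2/\Delta_k')+o(\gamma_k)=o(\gamma_k). \tag{35}$$

Also $\mathrm{Pred}\ge\gamma_k^2/(2\Gamma)$. Thus, at every sufficiently large index of this kind, the trial is accepted in Step 3 and $\|g_{k+1}\|=\gamma_{k+1}$. By induction, this holds at all later indices, and $\|g_{k+1}\|=o(\|g_k\|)$.

The radius is never reduced again, so $\Delta_k'$ is bounded away from zero. If $H$ is Lipschitz, the gradient estimate in (35) becomes $\|g_{k+1}\|=O(\|g_k\|^2)$. Near $x^*$, the quantities $\|g(x)\|$ and $\|x-x^*\|$ are within constant factors of each other, and both assertions follow. □

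## 6. Conclusions

We have strengthened the convergence theorem (3) for a modified form of the nonmonotone conic trust region method of [8]. Under Assumption 5, the whole gradient sequence tends to zero. Under the conditions of Corollary 14, with exact Hessians and a Lipschitz third derivative, the method attains the optimal dimension-independent order $\varepsilon^{-4/3}$ without evaluating third derivatives.

These results are not claimed for the unmodified algorithm. The bounds count evaluations and exclude the cost of linear algebra. The constants were chosen to shorten the proofs, and we have not tested the method numerically.

## References

[1] M. J. D. Powell, "Convergence properties of a class of minimization algorithms," in *Nonlinear Programming 2*, pp. 1–27, Academic Press, New York, 1975.

[2] A. R. Conn, N. I. M. Gould, and P. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

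[3] W. C. Davidon, "Conic approximations and collinear scalings for optimizers," *SIAM Journal on Numerical Analysis*, vol. 17, pp. 268–281, 1980.

[4] S. Di and W. Sun, "A trust region method for conic model to solve unconstrained optimization," *Optimization Methods and Software*, vol. 6, pp. 237–263, 1996.

[5] L. Grippo, F. Lampariello, and S. Lucidi, "A nonmonotone line search technique for Newton's method," *SIAM Journal on Numerical Analysis*, vol. 23, pp. 707–716, 1986.

[6] Z. Yu and D. Pu, "A new nonmonotone line search technique for unconstrained optimization," *Journal of Computational and Applied Mathematics*, vol. 219, pp. 134–144, 2008.

[7] X. S. Zhang, J. L. Zhang, and L. Z. Liao, "An adaptive trust region method and its convergence," *Science in China A*, vol. 45, pp. 620–631, 2002.

[8] Z. Cui, "A nonmonotone adaptive trust region method based on conic model for unconstrained optimization," *Journal of Optimization*, 2014.

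[9] S. Gratton, A. Sartenaer, and P. L. Toint, "Recursive trust-region methods for multiscale nonlinear optimization," *SIAM Journal on Optimization*, vol. 19, pp. 414–444, 2008.

[10] Y. Diouane, M. L. Habiboullah, and D. Orban, "Complexity of trust-region methods in the presence of unbounded Hessian approximations," Les Cahiers du GERAD G-2024-43, 2024.

[11] J. Rieussec and F. Bastin, "Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity," arXiv:2606.30202, 2026.

[12] Y. Nesterov and B. T. Polyak, "Cubic regularization of Newton method and its global performance," *Mathematical Programming*, vol. 108, pp. 177–205, 2006.

[13] F. E. Curtis, D. P. Robinson, and M. Samadi, "A trust region algorithm with a worst-case iteration complexity of $O(\epsilon^{-3/2})$ for nonconvex optimization," *Mathematical Programming*, vol. 162, pp. 1–32, 2017.

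[14] F. Hamad and O. Hinder, "A simple and practical adaptive trust-region method," arXiv:2412.02079, 2024.

[15] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and P. L. Toint, "Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models," *Mathematical Programming*, vol. 163, pp. 359–368, 2017.

[16] C. Cartis, N. I. M. Gould, and P. L. Toint, "Universal regularization methods: varying the power, the smoothness and the accuracy," *SIAM Journal on Optimization*, vol. 29, pp. 595–615, 2019.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

[18] Y. Nesterov, "Superfast second-order methods for unconstrained convex optimization," *Journal of Optimization Theory and Applications*, vol. 191, pp. 1–30, 2021.

[19] N. Doikov, K. Mishchenko, and Y. Nesterov, "Super-universal regularized Newton method," *SIAM Journal on Optimization*, vol. 34, pp. 27–56, 2024.

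[20] N. Doikov and G. N. Grapiglia, "On the complexity of lower-order implementations of higher-order methods," preprint, 2025.

[21] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "'Convex until proven guilty': dimension-free acceleration of gradient descent on non-convex functions," in *Proceedings of the 34th International Conference on Machine Learning*, 2017.

[22] A. Anandkumar and R. Ge, "Efficient approaches for escaping higher order saddle points in non-convex optimization," in *Proceedings of the 29th Conference on Learning Theory*, 2016.
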